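\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\relu}{h}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\coloneq}{\mathrel{{:}{=}}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\alarm}{\operatorname{alarm}}
\newcommand{\gate}{\operatorname{gate}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Capacity of Pruned ReLU DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the sharp constant, how much a randomly initialized ReLU deep neural network can express by pruning alone. If a wide and deep He-initialized network has $P$ parameters and a fraction $\rho$ is kept, its capacity is $(1-o(1))PH(\rho)$ bits, where $H$ is the binary entropy. Its subnetworks fit that many arbitrary labels. They approximate the unit ball of $C^s([0,1]^d)$ within a factor $1+o(1)$ of the best family of $2^{PH(\rho)}$ functions of any kind. In one dimension, consider the $1$-Lipschitz targets that need at most $k$ linear regions at tolerance $\eps$, where $k\eps\to0$. The threshold for approximating all of them is $PH(\rho)\sim 2k\log_2(1/k\eps)$, and above it the subnetworks can be chosen with an asymptotically minimal number of linear regions.
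\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activations computes a piecewise-linear function. At random initialization, a wide DNN with one input has about one breakpoint per neuron \cite{kogan}; see also \cite{hanin,ozkan}. Kogan, Jananthan, and Kepner \cite{kogan} raised the question of how pruning depends on the complexity of the target function. They call a network \emph{region-adaptively sparse} if it approximates its target with nearly as few linear regions as possible. Their work leaves open whether pruning can produce such a network, and how large the original network must be.

The Lottery Ticket Hypothesis \cite{frankle} has a strong form, according to which a random network contains good subnetworks before any training \cite{ramanujan}. It was proved by Malach et al.\ \cite{malach}, and the overparametrization was then reduced to a logarithmic factor \cite{pensia,orseau}. Closest to our work, Natale et al.\ \cite{natale} treat subnetworks of density $\rho$, with an overparametrization of order $1/H(\rho)$ times a squared logarithm and a nearly matching lower bound. Quantized versions appear in \cite{kumar}. These results imitate a given target network one weight at a time. Applied to a class of functions, they inherit both the overhead of the imitation and the redundancy of the target networks.

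When the weights may be designed, a spline with $k$ pieces needs $O(k)$ real parameters \cite{daubechies}. Approximation with weights of finite precision is studied in \cite{gunturk,ou,li}. In particular, Ou et al.\ \cite{ou} approximate Lipschitz functions with a number of bits of the optimal order.

We show that pruning a random network loses neither a logarithm nor a constant factor against the counting bound. This holds for memorization (Theorem~\ref{thm:labels}), for smooth functions in any dimension (Theorem~\ref{thm:smooth}), and for one-dimensional targets of a given linear complexity (Theorem~\ref{thm:regions}). In the last case the subnetworks are also region-adaptively sparse, with slack and inefficiency arbitrarily close to $1$. To our knowledge these are the first strong lottery ticket theorems for deep networks with sharp constants.

The proof uses almost all of the mask as a table, which a vanishing fraction of the network reads. Attaining a counting bound with a large table and a small decoder is Lupanov's principle of local coding for Boolean circuits \cite{lupanov}, and storing function values in designed weights is familiar from \cite{yarotsky}. We also borrow the greedy approximation of a weight from \cite{orseau}, shifted grids from \cite{lu}, the differential coding of Taylor polynomials from \cite{kt}, and retrieval by linear algebra from \cite{dietz,porat}. The new steps are to read almost every mask entry of a random network through its own untrained weights, and to keep the breakpoints of the reader out of the output.

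\S\ref{sec:background} fixes the setting. \S\ref{sec:sparsity} and \S\ref{sec:regions} state the results, and \S\ref{sec:proof} proves them. Two codes and a packing are constructed in the Appendix.

\section{Background}\label{sec:background}

We write $\relu(\cdot)\coloneq\max(\cdot,0)$ and $K\coloneq[0,1]^d$, and $\|\cdot\|$ is the supremum norm on $K$. Logarithms are in base $2$, and $H(\rho)\coloneq-\rho\log\rho-(1-\rho)\log(1-\rho)$.

\begin{definition}
$\Phi$ denotes a fully connected ReLU DNN with topology $(d,n,\dots,n,1)$, having $L$ hidden layers and an affine output neuron. As in \cite{he,kogan}, weights leaving a layer of width $n'$ are $\Normal(0,2/n')$. Biases are $\Normal(0,\sigma_b^2)$ with $\sigma_b>0$, and all parameters are independent. Their number is $P=(L-1)n^2+O(nL)$.
\end{definition}

\begin{definition}
A \emph{ticket} of density $\rho$ is a network obtained from $\Phi$ by keeping at most $\rho P$ of its weights and biases unchanged and setting the others to zero. The set of kept parameters is its \emph{mask}. We put
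\[
B\coloneq P\,H(\rho).
\]
\end{definition}

For $\rho\le1/2$, the number of tickets is at most
\begin{equation}\label{eq:count}
\sum_{j\le\rho P}\binom Pj\le2^{B}.
\end{equation}

Throughout, we fix integers $d,s\ge1$ and reals $\sigma_b>0$, $A\ge1$, and $\delta\in(0,1/10)$. We assume
\begin{equation}\label{eq:regime}
n\ge n_0,\quad L_0\le L\le n^A,\quad n^{-1+1/A}\le\rho\le1/2.
\end{equation}
Each theorem asserts its conclusion for suitable $n_0$ and $L_0$ that depend only on the fixed quantities. Thus the depth may be a constant, and the average number of kept weights per neuron may be any small power of $n$. Implied constants also depend only on the fixed quantities, except that those in $O(\delta)$ depend only on $d$ and $s$.

\begin{definition}
$\mathcal F$ is the set of $f\in C^s(K)$ with $|\partial^\mu f(0)|\le1$ for $|\mu|<s$ and $\|\partial^\mu f\|\le1$ for $|\mu|=s$. Its \emph{entropy number} is
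\[
e(B)\coloneq\inf_{|\mathcal G|\le2^B}\ \sup_{f\in\mathcal F}\ \min_{g\in\mathcal G}\|f-g\|,
\]
where $\mathcal G$ ranges over arbitrary families of bounded functions.
\end{definition}

We use two classical facts. Let $\mathcal H_\eta(\cdot)$ be the logarithm of the least number of closed balls of radius $\eta$ that cover a class.
\begin{enumerate}[(F1)]
\item As $\eta\to0$, $\mathcal H_\eta(\mathcal F)$ lies between two positive multiples of $\eta^{-d/s}$. For $d=s=1$ it equals $(1+o(1))/\eta$ \cite{kt}.
\item Comparison, iterated addition, multiplication, and division with remainder of binary integers are computed by threshold circuits of constant depth, polynomial size, and polynomially bounded integer weights \cite{chandra,hesse}. So are counting, parity, and the selection of an entry from a list.
\end{enumerate}

\section{Sparsity}\label{sec:sparsity}

By \eqref{eq:count}, a ticket carries at most $H(\rho)$ bits per parameter of $\Phi$. One might expect a loss, since the weights are random and many masks compute similar functions. Asymptotically there is none.

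\begin{theorem}\label{thm:labels}
With probability at least $1-1/n$ the following holds. For any $N\le(1-\delta)B$ points $x^1,\dots,x^N\in K$ at mutual $\ell_\infty$-distance at least $n^{-A}$, and any labels $y^i\in\{0,1\}$, some ticket $\Psi$ of density $\rho$ satisfies $|\Psi(x^i)-y^i|\le\delta$ for all $i$.
\end{theorem}

For $N>B$, some labeling cannot be fitted, by \eqref{eq:count}. The next theorem says that the tickets form an asymptotically optimal net of $\mathcal F$.

\begin{theorem}\label{thm:smooth}
With probability at least $1-1/n$,
\[
e(B)\le\sup_{f\in\mathcal F}\ \min_\Psi\|f-\Psi\|\le(1+\delta)\,e(B),
\]
where $\Psi$ ranges over the tickets of density $\rho$.
\end{theorem}

Together with (F1), this gives an explicit formula for $1$-Lipschitz functions on $[0,1]$.

\begin{corollary}
Let $d=s=1$, and let $n,L\to\infty$ subject to \eqref{eq:regime}. Then, in probability,
\[
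P\,H(\rho)\cdot\sup_{f\in\mathcal F}\ \min_\Psi\|f-\Psi\|\longrightarrow1.
\]
\end{corollary}

\section{Linear Regions}\label{sec:regions}

Let $d=1$, and let $\Lin(g)$ be the number of linear regions of a continuous piecewise-linear function $g$ on $K$. The following notions are those of \cite{kogan}, applied to a single network.

\begin{definition}
The \emph{minimal linear complexity} $\Lin_{\min}(f,\eps)$ is the least value of $\Lin(g)$ subject to $\|g-f\|\le\eps$. A network $\Psi$ is \emph{$(f,\eps,\alpha,c)$-region-adaptively sparse} if $\|\Psi-f\|\le\alpha\eps$ and $\Lin(\Psi)\le c\,\Lin_{\min}(f,\eps)$.
\end{definition}

By a \emph{target} we mean a $1$-Lipschitz function $f\colon[0,1]\to[-1,1]$.

\begin{theorem}\label{thm:regions}
There is a constant $C=C(\delta)$ with the following properties.
\begin{enumerate}[(i)]
\item With probability at least $1-1/n$, for every $\eps\in[n^{-A},1]$ and every target $f$ such that $k\coloneq\Lin_{\min}(f,\eps)$ satisfies
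\[
B\ge(2+\delta)\,k\log\frac{C}{k\eps},
\]
some ticket of density $\rho$ is $(f,\eps,1+\delta,1+\delta)$-region-adaptively sparse.
\item Suppose an integer $k\ge1$ and a real $\eps>0$ satisfy
\[
B<2k\log\frac{1}{200\,k\eps}.
\]
Then, whatever the parameters of $\Phi$, some target with $\Lin_{\min}(f,\eps)\le k$ is at distance more than $2\eps$ from every ticket of density $\rho$.
\end{enumerate}
\end{theorem}

As $k\eps\to0$, the ratio of the two thresholds tends to $1+\delta/2$. Each region of the target therefore costs asymptotically $2\log(1/k\eps)/H(\rho)$ random parameters in the worst case, and region efficiency adds nothing to this cost. For comparison, the unpruned network has about $nL$ regions \cite{kogan}, while at fixed density its tickets can follow any target with up to a constant times $n^2L/\log n$ regions.

\section{Proof of Main Results}\label{sec:proof}

We first show that pruning can create connections of almost arbitrary weight between distant neurons (Proposition~\ref{prop:links}). These connections are exactly linear, so they create no breakpoints. We use them to read the rest of the mask as a table (Proposition~\ref{prop:memory}) and to find the entry that belongs to a given input (Lemma~\ref{lem:locator}). Each theorem then follows from a suitable code. It suffices to prove the theorems with $O(\delta)$ in place of $\delta$, for small $\delta$.

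Put $\gamma\coloneq1/(10A)$ and $m\coloneq\lceil n^{1/2+\gamma}\rceil$. In each of the layers $2,\dots,L$, set aside in advance $\lceil n^{2\gamma}\rceil$ disjoint \emph{pools} of $m$ neurons and $\lceil n^\gamma\rceil$ further neurons called \emph{slots}. The remaining $(1-o(1))n$ neurons of the layer are \emph{memory neurons}. We write $W_{uv}$ for the weight of $\Phi$ from $u$ to $v$.

\begin{lemma}\label{lem:event}
With probability at least $1-1/n$, all of the following hold.
\begin{enumerate}[(a)]
\item For every pool, every neuron $u$ of the preceding layer, every neuron $v$ of the next layer, and all signs $\sigma,\sigma'$, at least $m/50$ neurons $p$ of the pool have both $\sigma\sqrt n\,W_{up}$ and $\sigma'\sqrt n\,W_{pv}$ in $[1,2]$.
\item Every weight between hidden layers has absolute value in $[w_0,1/2]$, where $w_0\coloneq n^{-A-4}$.
\item Layer $1$ contains $d+1$ distinct neurons such that the $i$-th has a weight in $[1,2]$ from the input $x_i$, for $i\le d$, and the last has a bias in $[\sigma_b,2\sigma_b]$.
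\end{enumerate}
\end{lemma}
\begin{proof}
An $\Normal(0,2)$ variable lies in $[1,2]$ with probability above $0.16$, and $0.16^2>1/50$. By Hoeffding's inequality, each of the $n^{O(1)}$ conditions in (a) fails with probability $e^{-\Omega(m)}$. Condition (b) fails with probability $O(Ln^2(w_0\sqrt n+e^{-n/16}))=O(n^{-3/2})$. Condition (c) fails with probability $e^{-\Omega(n)}$.
\end{proof}

From now on we assume (a)--(c), and no other property of the parameters is used.

The neurons in (c) are called \emph{sources}. Each keeps only the incoming parameter named there, so on $K$ its activation is a constant positive multiple of $x_i$ or of $1$. For a source $u$, we let $\val(u)$ be that $x_i$ or $1$. For any other hidden neuron, $\val(u)$ is its activation. A \emph{hub} is a source, a slot in use, or the output neuron.

\begin{proposition}\label{prop:links}
For each $a\ge1$ there is $r=r(a,A)$ such that the following holds for large $n$. Choose at most $n^\gamma$ hubs and any set of edges between memory neurons. Choose also any set of \emph{links} $u\to v$ with nominal weights $|w_{uv}|\le n^a$, where $u$ and $v$ are hubs or memory neurons, at least one of them is a hub, and $v$ lies at least $r$ layers after $u$.

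Then there are constants $\tilde w_{uv}$ with $|\tilde w_{uv}-w_{uv}|\le n^{-a}$, and a mask consisting of the chosen edges and $O(Ln^{1+4\gamma})$ other parameters, with the following property. At every $x\in K$, each memory neuron or non-source hub $v$ has pre-activation exactly
\[
\sum_{\text{links }u\to v}\tilde w_{uv}\val(u)+\sum_{\text{chosen edges }uv}W_{uv}\val(u).
\]
\end{proposition}
\begin{proof}
The constant factors at the sources are absorbed by increasing $a$ by $1$, so we ignore them. All parameters not mentioned below are pruned, apart from the chosen edges and those of the sources.

\emph{Outgoing cables.} A cable from a hub $u$ uses one pool in each later hidden layer. Each of its live neurons will have activation $g\val(u)$ for a constant \emph{gain} $g>0$. In the first pool, keep the edges from $u$ with weight in $[1,2]/\sqrt n$ and call their endpoints live. Their gains lie in $[G_1,2G_1]$ with $G_1\coloneq n^{-1/2}$.

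Suppose the live gains in pool $j$ lie in $[G_j,2G_j]$, and let
\[
4/\sqrt n\le G_{j+1}/G_j\le m/(50\sqrt n).
\]
By (a), each neuron of pool $j+1$ has at least $m/50$ edges from live neurons of pool $j$ that would each add between $G_j/\sqrt n$ and $4G_j/\sqrt n$ to its gain. Keep such edges one at a time until the gain first reaches $G_{j+1}$. Every neuron of pool $j+1$ is then live, with gain in $[G_{j+1},2G_{j+1}]$.

The allowed ratios include $[n^{-\gamma/2},n^{\gamma/2}]$. Take $r\coloneq\lceil2(a+2)/\gamma\rceil+2$. For any \emph{scale} $G\in[n^{-a}/8,n^a]$, we can arrange $G_j=G\sqrt n$ for all $j\ge r-1$. By (a), a neuron $v$ at least $r$ layers after $u$ can now \emph{tap} the cable: by keeping one edge it receives $g\val(u)$, where $|g|\in[G,4G]$ and the sign of $g$ is ours to choose.

Give each hub six cables for every scale that is a power of $2$. To realize a link, start with the residual $w=w_{uv}$. While $|w|>n^{-a}$, tap a cable with $|w|/8<G\le|w|/4$, using the sign of $w$, and subtract the resulting $g$ from $w$. Each step multiplies $|w|$ by at most $7/8$. Since $(7/8)^6<1/2$, each scale is needed at most six times, so $v$ taps each cable at most once. Different neurons $v$ tap the same cables through different edges and do not interfere.

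\emph{Incoming cables.} For links from memory neurons to a hub $v$, run the same construction backwards from $v$, which is possible because (a) is symmetric. The gain of a pool neuron is now the absolute value of the sum, over kept paths from it to $v$, of the products of the weights. The edges that enter $v$ from a given cable share one sign, and we build separate cables for the two signs. All other edges, including the taps, are positive. Activations are nonnegative, so every ReLU in the cable acts as the identity, and the contributions of the taps add exactly. The same greedy rule applies.

There are $O(n^\gamma\log n)\le n^{2\gamma}$ cables, so the pools suffice. Each cable uses $O(m^2+n)$ edges per layer, taps included.
\end{proof}

We next build logic from links. A bias is a link from the constant source. Fix a \emph{margin} $\omega\le w_0/2$ that is a negative power of $n$. For an affine expression $z$ in earlier neurons, define
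\begin{align*}
\step(z)&\coloneq\relu\big(1-\relu(-2z/\omega)\big),\\
\alarm(z)&\coloneq\relu\big(3-\relu(z/\omega)-\relu(-z/\omega)\big).
\end{align*}
A step neuron \emph{holds the bit} $0$ if it is exactly zero. It holds the bit $1$ if its inner neuron is exactly zero. In that case its value is its perturbed bias, which is within $n^{-a}$ of $1$ and does not depend on $x$. Whether or not it holds a bit, a step neuron has a value in $[0,2]$.

All nominal weights below are $n^{O(1)}$. Suppose a pre-activation is computed from $x$ and from held bits through boundedly many levels. It then differs from its nominal value by at most $n^{O(1)-a}$, where the $O(1)$ does not depend on $a$. We call such errors \emph{negligible}, and take $a$ so large that they are below $\omega^2$. In terms of the nominal value of such a $z$, we obtain:
\begin{itemize}
\item $\step(z)$ holds $1$ if $z\ge\omega$, and holds $0$ if $z\le-\omega$;
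\item $\alarm(z)=0$ if $|z|\ge4\omega$, and $\alarm(z)\ge1$ if $|z|\le\omega$.
\end{itemize}
In particular, steps with half-integer thresholds simulate threshold circuits on held bits, and errors do not accumulate.

Tables will consist of \emph{records} of $R=n^{\beta+o(1)}$ bits, where $\beta>0$ is a small constant. The exact value of $R$ is set in the next proof.

\begin{definition}
A \emph{program} is a sequence of $O(1)$ stages, each of which may use $x$ and the outputs of earlier stages. A stage is one of the following.
\begin{enumerate}[(i)]
\item A ReLU network of depth $O(1)$, with at most $R^{c}$ neurons and with weights $n^{O(1)}$.
\item A \emph{read}, which has its own table of records, takes the binary index of a record, and returns that record.
\end{enumerate}
The output is an affine expression in these neurons. The \emph{storage} of the program is $R$ times its total number of records.
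\end{definition}

The exponent $c\ge1$ is large enough for the circuits from (F2) used below, and it does not depend on $\beta$. The constants are chosen in the following order: $c$; then $\beta\coloneq\gamma/(2c)$; the number of stages and the exponent of $\omega$; then $a$, $r$, $L_0$, and $n_0$.

\begin{proposition}\label{prop:memory}
Every program with storage at most $(1-3\delta)B$ is realized by a ticket of density $\rho$, in the following sense. Its nonzero weights are perturbed by at most $n^{-a}$, and its zero weights remain zero. The outputs of each read are step neurons, which hold the requested record whenever the index neurons hold a valid index.
\end{proposition}
\begin{proof}
\emph{Cells.} We store $b$ bits in a \emph{cell} of $q$ edges, keeping at most $\rho q$ of them, so that
\begin{equation}\label{eq:cell}
b\ge(1-\delta)\,qH(\rho).
\end{equation}
The bits will be recovered by \emph{tests}. A test is a set of positions that contains at most one kept edge, and its outcome is whether it contains one.

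If $\rho$ is below a small constant $\rho_0(\delta)$, take $q\coloneq\lceil1/\rho\rceil$ and $b\coloneq\lfloor\log q\rfloor$. Keep the single edge whose position, written in binary, is the string to be stored. The $t$-th test consists of the positions whose $t$-th bit is $1$. Here \eqref{eq:cell} follows from $H(\rho)\le\rho\log(e/\rho)$.

If $\rho\ge\rho_0$, take a large constant $q(\delta)$ and $b\coloneq\lfloor\log\binom q{\lfloor\rho q\rfloor}\rfloor$, and encode strings by subsets of size $\lfloor\rho q\rfloor$. The tests are the singletons. Here \eqref{eq:cell} follows from $\binom qj\ge2^{qH(j/q)}/(q+1)$. In both cases each stored bit is a function of $O(1)$ outcomes.

\emph{Tables.} Divide the memory neurons of each layer into \emph{groups} of size $q\lceil n^\beta\rceil$, and discard the remainder. This size is $o(n)$, by \eqref{eq:regime} and $\beta<1/A$. The edges from one neuron, the \emph{sender}, to one group of the next layer form $\lceil n^\beta\rceil$ cells. They store one record of $R\coloneq b\lceil n^\beta\rceil$ bits. One weight matrix thus stores at least $(1-2\delta)n^2H(\rho)$ bits. Each table fills its own run of consecutive layers, so a neuron may be a sender for one matrix and a group member for the preceding one.

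\emph{Selecting a record.} Label each neuron $v$ of the run by the binary string $\lambda(v)$ listing its layer, its group, and its position in the group. From the index, a threshold circuit computes the label of the sender and the number of the requested group. These lie in layers of opposite parity. Among the neurons in layers of parity $\pi$, call the sender or the members of the requested group \emph{selected}, whichever has that parity. In both cases the selected neurons are described by fixing some bits of the label.

Let the circuit output the bit $\varphi_{\pi,t,i}=1$ exactly when this description fixes bit $t$ to $1-i$. Use links to give each neuron $v$ of parity $\pi$ the nominal pre-activation
\[
1-3n\sum_t\varphi_{\pi,t,\lambda_t(v)}+\sum_{\text{kept table edges }uv}W_{uv}\val(u).
\]
We show by induction on the layer that all values are at most $2$ and that unselected neurons are exactly zero. By (b) and the induction hypothesis, the last sum is at most $n$, so an unselected neuron has negative pre-activation. The table neurons in the layer before the sender are all zero, so the sender has value $1$. A selected group member $v$ then has value $1+W_{uv}$ if the edge from the sender $u$ is kept, and value $1$ otherwise. These values are correct up to negligible errors, which completes the induction.

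\emph{Reading it.} For each parity $\pi$ and each of the $O(R)$ tests $T$ in a group, let $z_{\pi,T}$ be $-|T|$ plus the sum of $\val(v)$ over all neurons of the run with parity $\pi$ and position in $T$. For the parity of the requested group, $z_{\pi,T}$ is nominally the weight of the kept edge in $T$, or $0$ if there is none. For the other parity it is nominally an integer. By (b), both $\step(z_{\pi,T}-w_0/2)$ and $\step(-z_{\pi,T}-w_0/2)$ hold bits. For the parity of the requested group, their disjunction is the outcome of $T$. A threshold circuit recovers the record from these outcomes.

\emph{Accounting.} All neurons of the program outside the tables are hubs. There are $O(R^c)\le n^\gamma$ of them. Place the successive levels of hubs and the runs of the tables in order, $r$ layers apart. This takes at most
\[
\frac{(1-3\delta)B}{(1-2\delta)n^2H(\rho)}+O(r)\le(1-\delta/2)L+O(r)\le L
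\]
layers, once $L_0$ is large. Now apply Proposition~\ref{prop:links}. By \eqref{eq:cell}, the cells in use contain at most $(1-2\delta)P$ edges, of which at most a fraction $\rho$ are kept. The other kept parameters number $O(Ln^{1+4\gamma})=o(\rho P)$, because $\rho n^2\ge n^{1+10\gamma}$.
\end{proof}

A continuous network cannot hold the correct index at every input. The next lemma detects the inputs at which it does not.

\begin{lemma}[locator]\label{lem:locator}
Let $\tau_1<\dots<\tau_N$ be \emph{keys} in $[0,1]$ with a common denominator $n^{O(1)}$. Let $z\in[0,1]$ be a coordinate of $x$ or an affine expression in held bits. There are $O(1)$ stages, using $O(1+N\log n/R)$ records, that produce output steps and alarms with the following properties, where $j\coloneq\#\{i:\tau_i<z\}$.
\begin{enumerate}[(i)]
\item If $z$ is at distance at least $4\omega$ from all keys, the outputs hold $j$ and all alarms vanish.
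\item For every $z$, the outputs hold $j$ or some alarm is at least $1$.
\end{enumerate}
If the keys form an arithmetic progression, no records are needed.
\end{lemma}
\begin{proof}
Put $\tau_i\coloneq2$ for $i>N$. Let $D$ be a power of $2$ of order $R/\log n$ such that $D$ keys fit in a record. We find the $O(1)$ digits of $j$ in base $D$, starting with the most significant.

Suppose $p=\lfloor j/D^{t+1}\rfloor$ is known. Read record $p$ of a table for level $t$, which lists the keys $\tau_{(pD+i)D^t}$ for $0<i<D$. This table needs at most $1+N/D^{t+1}$ records. For an arithmetic progression, compute these keys by (F2) instead. A key $\tau$ is linear in its bits, so we can form $\step(z-\tau)$ and $\alarm(z-\tau)$. The next digit of $j$ is the number of these steps that hold $1$.

If no compared key is within $\omega$ of $z$, all digits are correct. Otherwise, consider the first level at which one is. Its keys are held correctly, so the corresponding alarm is at least $1$. Under the hypothesis of (i), every alarm is zero.
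\end{proof}

Let $y$ be an expression computed from $x$ and from step neurons through boundedly many levels. Then $|y|\le n^{O(1)}$ at every input, since steps lie in $[0,2]$. Given some alarms $\alpha_i$, put
\[
\gate(y)\coloneq\relu\Big(y-\Lambda\sum_i\alpha_i\Big),
\]
where $\Lambda=n^{O(1)}$ is sufficiently large. With $y$ denoting the perturbed expression, the gate never exceeds $\relu(y)$. It equals $\relu(y)$ when all the alarms vanish, and it is exactly zero when one of them is at least $1$.

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $N\le(1-5\delta)B$, and take a grid of spacing $\nu\coloneq1/\lceil2n^A\rceil$. Modulo $\nu$, the $Nd$ coordinates of the points leave a gap of length at least $\nu/(Nd)$. After a shift by a multiple of $\nu/(4Nd)$, the grid is therefore at distance at least $\nu/(4Nd)$ from all of them. For small $\omega$, one locator per coordinate assigns to the points distinct integer \emph{names} below $2^\ell$, where $\ell=O(\log n)$.

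Sort the names and cut the list into batches of size $N'\coloneq\lfloor(1-\delta)R\rfloor$, the last of which may be smaller. Another locator, applied to the name divided by $2^\ell$ with keys halfway between batches, finds the batch of each point.

For a name $u$, let $\chi(u)$ be the concatenation of the indicator vectors of $u\bmod p$ over the first $N'\ell$ primes $p$. A difference of two distinct names has fewer than $\ell$ prime factors. Each name in a batch thus has a residue, modulo some $p$, that no other name in the batch shares. Hence the vectors $\chi(u)$ of a batch are linearly independent over $\mathbb F_2$.

For a uniformly random binary matrix $\Gamma$ with $R$ rows, the vectors $\Gamma\chi(u)$ of a batch are independent and uniform in $\mathbb F_2^R$. They are linearly dependent with probability at most $2^{N'-R}\le2^{-\delta R}$. There are $n^{O(1)}$ batches, so we can fix one $\Gamma$ for which every batch is linearly independent.

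For each batch, store a record $v\in\mathbb F_2^R$ such that $\langle v,\Gamma\chi(u)\rangle$ is the label of $u$ for every $u$ in the batch. By (F2), this inner product has a threshold circuit of constant depth and size polynomial in $R$. The storage is at most $(1+o(1))N/(1-\delta)+O(R)\le(1-3\delta)B$, so Proposition~\ref{prop:memory} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The first inequality follows from \eqref{eq:count}. Let $\mathcal U$ consist of the $f\in\mathcal F$ with $\partial^\mu f(0)=0$ for $|\mu|<s$, and put
\[
\kappa\coloneq\liminf_{\eta\to0}\eta^{d/s}\mathcal H_\eta(\mathcal U),\qquad\eps\coloneq(\kappa/B)^{s/d}.
\]
The class $\mathcal F$ is the sum of $\mathcal U$ and a bounded set of polynomials of degree below $s$, so (F1) gives $0<\kappa<\infty$. For large $B$, the definition of $\kappa$ gives $\mathcal H_{(1-\delta)\eps}(\mathcal U)>B$. Hence $e(B)\ge(1-\delta)\eps$, and it suffices to reach the error $(1+O(\delta))\eps$.

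Lemma~\ref{lem:smoothcode} divides $K$ into $M^d$ congruent blocks and describes $f\in\mathcal F$ on each by a short word. Color each block by the parities of its $d$ indices. Store the words of each color in a separate table, packing as many whole words as possible into each record. The storage is at most $(1+o(1))(1-4\delta)B+O(R)\le(1-3\delta)B$.

For each color and coordinate, run a locator whose keys are the midpoints of the intervals $[j/M,(j+1)/M]$ of the opposite parity. The box found by these $d$ locators contains at most one whole block of that color. Read the word of this block, or of a fixed block of that color if there is none. If $x$ is within $1/(4M)$ of a block of that color, then that block is read and these alarms vanish. Each table is read only once.

Let $\nu\coloneq1/\lceil4M/(\delta\eps)\rceil$ and $\omega\le\nu/16$. For each shift $\theta\in\{0,1/2\}^d$, run locators whose keys in coordinate $i$ are $\nu(\mathbb Z+\theta_i)\cap[0,1]$. They return a point $\xi_\theta\in K$ with coordinates in $(\nu/2)\mathbb Z$ and within $\nu$ of $x$. For each $x$, some shift has all its keys at distance at least $\nu/4$ from the corresponding coordinates of $x$.

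Let $C_0\coloneq1+\sup_{f\in\mathcal F}\|f\|$. For each pair of a color and a shift, compute a number $y$ as follows. If $\xi_\theta$ lies in the block that was read, $y$ is $C_0$ plus the estimate of $f(\xi_\theta)$ from Lemma~\ref{lem:smoothcode}. Otherwise $y=0$. Form $\gate(y)$ with the alarms of that color and that shift. The output is the maximum of these $4^d$ gates, minus $C_0$. The maximum is computed from $\max(u,v)=\relu(u+\relu(v-u))$, valid for $u,v\ge0$.

The functions in $\mathcal F$ have a Lipschitz constant bounded in terms of $d$ and $s$. By Lemma~\ref{lem:locator}(ii), every gate is therefore at most $f(x)+C_0+(1+O(\delta))\eps$. Now take a shift whose keys are at distance at least $\nu/4$, and the color of a block containing $\xi_\theta$. For this pair all alarms vanish and that block is read. Its gate is at least $f(x)+C_0-(1+O(\delta))\eps$. Proposition~\ref{prop:memory} supplies the ticket.
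\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
A ticket is within $2\eps$ of at most one member of the family in Lemma~\ref{lem:packing}. Together with \eqref{eq:count}, this proves (ii).

For (i), take the function $g$, the spacing $\nu$, the knots $0=t_0<\dots<t_{k'}=1$, and the division of the knots into $S$ blocks from Lemma~\ref{lem:splinecode}. Put $t_{-1}\coloneq-1$ and $t_{k'+1}\coloneq2$. Note that $1\le g+4\le7$. We take $\omega\le\nu/n$.

\emph{Decomposition.} Suppose block $j$ consists of $t_p,\dots,t_q$, and let $I_j\coloneq[t_{p-1},t_{q+1}]$. Let $G_j\colon\mathbb R\to\mathbb R$ be the continuous function that equals $g+4$ on $[t_p,t_q]$, is affine on each side of this interval, and vanishes at the endpoints of $I_j$. Comparing values at the knots gives
\begin{equation}\label{eq:sum}
g+4=\sum_{j=1}^S\relu(G_j)\quad\text{on }K.
\end{equation}
Moreover $G_j(x)\le-\operatorname{dist}(x,I_j)$ for $x\notin I_j$.

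\emph{Evaluating one block.} On $K$ we can write
\[
G_j(x)=c_*+\sum_i c_i\,\relu(x-\tau_i),
\]
where the $\tau_i$ are $-1$ and the knots of block $j$ in $(0,1)$. By Lemma~\ref{lem:splinecode} and (F2), a threshold circuit computes from the record the $\tau_i$ exactly and the coefficients to within $\omega$. We provide room for $R$ terms and set $c_i=\tau_i=0$ in those that are unused.

Write each rounded coefficient as $c_i=\sum_t\zeta_t\,b_{i,t}$, where the $b_{i,t}$ are bits and the $\zeta_t$ are $O(\log n)$ fixed signed powers of $2$. All bits of an unused term are $0$. Let the circuit output the complementary bits $\bar b_{i,t}$, and form
\[
u_i\coloneq\relu(x-\tau_i),\qquad y\coloneq c_*+\sum_{i,t}\zeta_t\,\relu(u_i-4\bar b_{i,t}).
\]
Here $c_*$ and $\tau_i$ are linear expressions in their bits. The neurons $\relu(u_i-4\bar b_{i,t})$ have no bias. Even after the weights are perturbed, such a neuron is exactly zero if $\bar b_{i,t}=1$, and is exactly a constant multiple of $u_i$ if $\bar b_{i,t}=0$. All the neurons of one term therefore share a single breakpoint.

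Held bits have values that do not depend on $x$. So whenever record $j$ is held, $y=\tilde G_j(x)$ for one fixed piecewise-linear function $\tilde G_j$, and $\|\tilde G_j-G_j\|=O(R\omega)\le\nu/8$. In $K$, the function $\tilde G_j$ has at most one breakpoint for each interior knot of block $j$, located within $\omega$ of that knot, and no others. Also,
\begin{equation}\label{eq:neg}
\tilde G_j(x)<0\quad\text{if }x\in K\text{ and }\operatorname{dist}(x,I_j)\ge\nu/4.
\end{equation}

\emph{Joining the blocks.} We use one channel for the odd blocks and, if $S\ge2$, one for the even blocks. Each has its own table. Between blocks $j$ and $j+2$, place a key at the midpoint of the first two knots of block $j+1$. It separates $I_j$ from $I_{j+2}$ and is at distance at least $\nu/2$ from both. A channel locates $x$ among its keys, reads the corresponding record, and returns $\gate(y)$. We claim that, at every $x\in K$,
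\begin{equation}\label{eq:channel}
\gate(y)=\sum_{j\text{ in the channel}}\relu\big(\tilde G_j(x)\big).
\end{equation}

Suppose first that $x$ is at distance at least $\nu/4$ from all keys. Then the alarms vanish and the correct record $j$ is held, so the left side is $\relu(\tilde G_j(x))$. The other terms on the right vanish by \eqref{eq:neg}.

Suppose instead that $x$ is within $\nu/4$ of a key. Then the right side vanishes by \eqref{eq:neg}. By Lemma~\ref{lem:locator}(ii), either an alarm is at least $1$, or a record $j$ is held and $y=\tilde G_j(x)<0$. In both cases the gate is exactly zero. This proves \eqref{eq:channel}, and shows that no breakpoint of a locator or a read reaches the output.

Let the output $\Psi$ be the sum of the channels minus $4$. By \eqref{eq:sum}--\eqref{eq:channel}, $\|\Psi-g\|\le\nu$, and hence $\|\Psi-f\|\le\eps+8\nu\le(1+\delta)\eps$.

\emph{Counting regions.} The function $\tilde G_j$ is positive on $[t_p-\omega,t_q+\omega]\cap K$ and affine on each side of this interval. Applying $\relu$ adds at most one breakpoint on each side. None is added to the left of the first block or to the right of the last. Therefore
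\[
\Lin(\Psi)\le k'+2(S-1)\le\big(1+O(\log n/R)\big)k\le(1+\delta)k.
\]
The storage, locators included, is at most
\[
(1+o(1))(2+2\delta)\,k\log\frac C{k\eps}+O(R).
\]
This is at most $(1-3\delta)B$ when $B\ge(2+O(\delta))k\log(C/k\eps)$ with a suitable implied constant. Proposition~\ref{prop:memory} completes the proof.
\end{proof}

\section{Conclusion}

Pruning a wide and deep random ReLU DNN to density $\rho$ yields asymptotically $H(\rho)$ usable bits per parameter, which is the most that counting allows. In one dimension this converts the minimal linear complexity of \cite{kogan} into a sharp worst-case requirement on the size of the network. In the proof of Theorem~\ref{thm:smooth}, the mask splits into a part of size $o(\rho P)$ that does not depend on the target and a part that does not depend on the weights.

The constants $n_0$ and $L_0$ are large, and we make no claim that pruning heuristics find these masks. It remains open to determine the capacity at small depth, at a bounded number of kept weights per neuron, and for topologies that are sparse from the start, such as RadiX-Nets \cite{radix}.

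\appendices

\section{Codes and Packings}

The three lemmas below do not involve the random network.

\subsection{A Code for Smooth Functions}

Let $\mathcal U$, $\kappa$, and $\eps=(\kappa/B)^{s/d}$ be as in the proof of Theorem~\ref{thm:smooth}.

\begin{lemma}\label{lem:smoothcode}
There is a division of $K$ into $M^d$ congruent closed cubical blocks, with $2\le M\le n^{O(1)}$, such that every $f\in\mathcal F$ can be described by one word per block as follows. The words have a common length $(\log n)^{O(1)}$ and total length at most $(1-4\delta)B$. Given the index and word of a block, and a point $\xi$ of the block with $O(\log n)$-bit rational coordinates, a threshold circuit of constant depth and size $(\log n)^{O(1)}$ estimates $f(\xi)$ to within $(1+O(\delta))\eps$.
\end{lemma}
\begin{proof}
Below, $C_1$ denotes a sufficiently large constant depending only on $d$ and $s$. By the definition of $\kappa$, there is a constant $\eta\in(0,1)$ such that, with $\tau\coloneq1/\lceil1/(\delta\eta)\rceil$,
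\[
\lceil\mathcal H_\eta(\mathcal U)\rceil+C_1\log(1/\tau)\le(1+\delta)\kappa\eta^{-d/s}.
\]
Fix a minimal cover of $\mathcal U$ by balls of radius $\eta$. Let $J\coloneq\lceil\log n\rceil^2$, and let $M$ be the largest integer with
\[
(MJ)^d(1+2\delta)\kappa\eta^{-d/s}\le(1-4\delta)B.
\]
Then $M\to\infty$, and $\lambda\coloneq1/(MJ)$ satisfies $\eta\lambda^s=(1+O(\delta))\eps$.

Divide each block into $J^d$ cubes of side $\lambda$. On a cube $Q$ with lowest corner $x_Q$, Taylor expansion gives
\[
\lambda^{-s}f(x_Q+\lambda y)=p_Q(y)+u_Q(y),\qquad y\in K,
\]
where $p_Q$ is a polynomial of degree below $s$ and $u_Q\in\mathcal U$. Round the coefficients of $p_Q$ to $\tau\mathbb Z$ to obtain $\hat p_Q$.

If $Q'=Q+\lambda v$ shares a face with $Q$, then $\hat p_{Q'}(y)-\hat p_Q(y+v)$ has coefficients in $\tau\mathbb Z$. By Taylor's theorem they are bounded in terms of $d$ and $s$. This difference therefore fits in a fixed field of at most $C_1\log(1/\tau)$ bits.

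Order the cubes of a block so that consecutive cubes share a face. The word lists the first polynomial, using $O(\log n)$ bits, then the consecutive differences, and then for each $Q$ the index of a ball containing $u_Q$. Since $\log n=o(J^d)$, its length is at most $J^d(1+2\delta)\kappa\eta^{-d/s}$, as required.

To estimate $f(\xi)$, find a cube $Q$ of the block containing $\xi$, and the local coordinate $y$. The value $\hat p_Q(y)$ is a sum of at most $J^d$ stored polynomials of bounded degree, evaluated at integer translates of $y$, so (F2) applies. Estimate $u_Q(y)$ by the center of its ball at a nearest point of $(\tau\mathbb Z)^d\cap K$, rounded to $\tau\mathbb Z$. This is a lookup of constant size. The functions in $\mathcal U$ are uniformly Lipschitz, so the total error is at most $\lambda^s(\eta+C_1\tau)=(1+O(\delta))\eps$.
\end{proof}

\subsection{A Code for Piecewise-Linear Functions}

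\begin{lemma}\label{lem:splinecode}
Let $f$ be a target, $\eps\in[n^{-A},1]$, and $k\coloneq\Lin_{\min}(f,\eps)$. There are $\nu\in[\delta\eps/16,\delta\eps/8]$ with $1/\nu\in\mathbb N$ and a continuous piecewise-linear $g$ with $\|g-f\|\le\eps+7\nu$ such that the following hold.
\begin{enumerate}[(i)]
\item The knots $0=t_0<\dots<t_{k'}=1$ of $g$ and its values at them lie in $\nu\mathbb Z$, and $k'\le k$.
\item The knots are divided into $S$ consecutive blocks. Each block but the last has at least two knots, $S-1=O(k\log n/R)$, and
\[
SR\le(1+o(1))(2+2\delta)\,k\log\frac C{k\eps}+R,
\]
where $C$ depends only on $\delta$.
\item Each block is described by one record. From it, a threshold circuit of constant depth and size polynomial in $R$ computes the knots of the block, the values of $g$ at them, and the two neighboring knots.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\nu$ by $1/(3\nu)=\lceil8/(3\delta\eps)\rceil$. Start from a function with $k$ regions within $\eps$ of $f$. In each interval $[3\nu j,3\nu(j+1))$, replace the part between the first and last breakpoints by its chord. As $f$ is $1$-Lipschitz, the error is now at most $\eps+3\nu$.

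Move the at most two remaining breakpoints of each interval, in order, to $3\nu j+\nu$ and $3\nu j+2\nu$, keeping their values. This composes the function with an increasing piecewise-linear bijection of $K$ that moves no point by more than $3\nu$. The error grows by at most $3\nu$. Rounding the values at the knots to $\nu\mathbb Z$ gives $g$.

Put $a_i\coloneq(t_i-t_{i-1})/\nu$ and $a_i'\coloneq(g(t_i)-g(t_{i-1}))/\nu$. These are integers with $a_i\ge1$, $\sum_ia_i=1/\nu$, and $|a_i'|\le a_i+32/\delta+14$. We encode $a_i$ and $2|a_i'|+\mathbf 1\{a_i'<0\}$ in base $2^{\lceil1/\delta\rceil}$, adding to each digit a flag that says whether it is the last. The pair takes at most $(2+2\delta)\log a_i+C'(\delta)$ bits. By concavity, all pairs together take at most
\[
(2+2\delta)\,k'\log\frac C{k'\eps}\le(2+2\delta)\,k\log\frac C{k\eps}
\]
bits. For the last inequality, note that uniform interpolation gives $k\le2/\eps$, and that $t\log(C/t\eps)$ increases for $t\le2/\eps$ when $C\ge2e$.

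The record of a block $t_p,\dots,t_q$ begins with a header of $O(\log n)$ bits listing $q-p$, $t_{p-1}$, $t_p$, $t_{q+1}$, and $g(t_p)$, where $t_{-1}=-1$ and $t_{k'+1}=2$. The pairs for $p<i\le q$ follow. Form the blocks greedily. Each pair takes $O(\log n)$ bits, so each record but the last contains $R-O(\log n)$ bits of pairs and $\Omega(R/\log n)$ knots. This gives (ii).

For (iii), counting the earlier flags tells which integer a digit belongs to. The distance to the preceding flag gives its place in that integer. Selection then recovers the $a_i$ and $a_i'$, and iterated addition recovers the knots and values. All of these operations are covered by (F2).
\end{proof}

\subsection{A Packing of Piecewise-Linear Functions}

\begin{lemma}\label{lem:packing}
There are at least $(200k\eps)^{-2k}$ targets with $k$ linear regions whose mutual distances exceed $4\eps$.
\end{lemma}
\begin{proof}
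Let $\lambda\coloneq1/k$, $t_0\coloneq0$, and $t_k\coloneq1$. Choose $t_i\in i\lambda+[0,\lambda/8]$ for $0<i<k$, and $y_i\in(-1)^i\lambda/4+[0,\lambda/8]$ for $0\le i\le k$. These are $2k$ free parameters. The linear interpolant of the points $(t_i,y_i)$ has slopes of alternating sign with absolute values in $[1/3,5/7]$, so it is a target with $k$ regions.

Suppose two such functions, with parameters $(t_i,y_i)$ and $(t_i',y_i')$, are within $4\eps$. Both are affine on $[i\lambda+\lambda/8,(i+1)\lambda]$. Their affine extensions therefore differ by at most $6\eps$ within distance $\lambda/8$ of this interval.

At $t_i$, the two adjacent affine pieces of the first function agree, so those of the second differ by at most $12\eps$. The latter meet at $t_i'$ and have slopes differing by at least $2/3$. Hence $|t_i-t_i'|\le18\eps$ and $|y_i-y_i'|\le22\eps$.

Restricting each parameter to a grid of spacing $23\eps$ thus gives functions at mutual distance more than $4\eps$. Each parameter then has at least $\lambda/(184\eps)\ge1/(200k\eps)$ possible values.
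\end{proof}

\end{document}
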